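# A Size–Precision Trade-off for Linear Certificates of Neural-Network Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Precise upper bounds on the Lipschitz constant of a neural network usually come from semidefinite programming (SDP), which is costly. Wang, Prakriya and Jha observed that their SDP, GeoLIP, is tighter than the linear programming (LP) tool LiPopt. We ask whether any LP can replace it. Consider ReLU networks of width $n$ and depth $d$, and LPs with $2^{wd}$ inequalities fixed independently of the weights. For $2\log_2 n\le w\le n$, we prove that the best approximation ratio for the formal global Lipschitz constant under $\ell_\infty$-perturbations lies between

$$\frac1{8w}\Big(\frac{cn}{w}\Big)^{(d-1)/2}\qquad\text{and}\qquad\Big(\frac{Cn}{w}\Big)^{(d-1)/2},$$

where $c,C>0$ are absolute constants. Hence, once $d\ge\log_2 n$, the optimal loss per layer is $\Theta(\sqrt{n/w})$, and staying within a constant factor per layer of GeoLIP requires size exponential in the total number of neurons. The lower bound needs no complexity assumption, holds for random sign weights, and extends to second-order cone programs. We also show that at every fixed depth, LiPopt has a bounded ratio only when its degree is linear in the width.

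## 1 Introduction

Neural networks can change their predictions under very small input perturbations (Szegedy et al., 2014). An upper bound on the Lipschitz constant rules out such changes within a known radius, and the radius shrinks in proportion to any looseness in the bound. Many methods therefore estimate the *formal global Lipschitz constant* (FGL), the largest gradient norm over all activation patterns (Raghunathan et al., 2018a; Fazlyab et al., 2019; Latorre et al., 2020).

Wang et al. (2022) related the two-layer FGL to Grothendieck's inequality and designed GeoLIP, an SDP for the $\ell_\infty$-FGL at any depth. Their main baseline was the LP hierarchy LiPopt (Latorre et al., 2020). In their two-layer experiments, LiPopt's bound exceeded GeoLIP's by a factor of $1.27$ with $8$ hidden units and $2.38$ with $256$. They could not run LiPopt at higher degrees or on deeper networks.

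These experiments leave room for a natural improvement of GeoLIP. LP solvers generally handle larger instances than SDP solvers, and LiPopt uses just one family of inequalities. A better family, or a second-order cone program, might recover GeoLIP's precision at lower cost. NP-hardness cannot settle this, since GeoLIP's value can be computed to any accuracy in polynomial time.

We address the question through extension complexity, which treats all families of inequalities at once. An LP of size $2^{wd}$ has room to enumerate the states of about $w$ neurons in each layer. We show that this enumeration loses $O(\sqrt{n/w})$ per layer, and that no other LP of the same size does substantially better.

**Contributions.** Our results are as follows.

1. We prove a lower bound for every weight-independent LP, and for SDPs with small blocks. It rests on a new moment inequality, with a width-independent constant, for sums over the paths of a network (Section 3).
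2. We construct an LP with the same loss per layer, up to an absolute constant. For $d\ge\log_2 n$, this determines the logarithm of the optimal size up to a constant factor (Section 4).
3. At every fixed depth, we determine the ratio of degree-$k$ LiPopt up to powers of $\ln(en/k)$ (Section 5).

## 2 Preliminaries

**Notation.** Throughout, $n,d\ge2$, and $L=d-1$ is the number of hidden layers. We write $|v|$ for the Euclidean norm, $\|W\|_{\rm op}$ for the spectral norm, and $\mathbf 1$ for the all-ones vector. For a function $g$ on a finite set, $\|g\|_p=(\mathbb E|g|^p)^{1/p}$ under the uniform measure. The Hölder conjugate of $p$ is $q$. The real Grothendieck constant is $K_G<1.783$.

**Networks and the FGL.** A network $f$ has weights $W^1,\dots,W^L\in\mathbb R^{n\times n}$, an output row $u\in\mathbb R^{1\times n}$, and ReLU activations. Biases play no role. On $Z=\{-1,1\}^n\times(\{0,1\}^n)^L$, define

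$$P_f(x,y^1,\dots,y^L)=u\,\mathrm{diag}(y^L)W^L\cdots\mathrm{diag}(y^1)W^1x .$$

The $\ell_\infty$-FGL is $\mathrm{FGL}(f)=\max_ZP_f$. Since $P_f$ is odd in $x$, it also equals $\max_Z|P_f|$. A *sign network* has $u=\mathbf 1^T$ and all entries of $W^1,\dots,W^L$ in $\{-1,1\}$.

**Certificate schemes.** A *scheme* $\mathcal Q$ is a list of maps $Q_i$ from $Z$ to positive semidefinite (PSD) matrices of order $r_i$. It may depend on $n$ and $d$, but not on the weights. Its *size* is $\sum_ir_i$ and its *order* is $\max_ir_i$. It certifies the bound

$$\mathrm{val}_{\mathcal Q}(f)=\inf\Big\{B:\ B-P_f=\sum_i\mathrm{tr}(A_iQ_i)\text{ on }Z\text{ for some }A_i\succeq0\Big\}\ \ge\ \mathrm{FGL}(f).\tag{1}$$

The multipliers $A_i$ may depend on the weights arbitrarily. We require the constant function $1$ to have the form $\sum_i\mathrm{tr}(A_iQ_i)$ with $A_i\succeq0$, so every $B>\mathrm{val}_{\mathcal Q}(f)$ is feasible. The *ratio* of $\mathcal Q$ is the least $\rho$ such that $\mathrm{val}_{\mathcal Q}(f)\le\rho\,\mathrm{FGL}(f)$ for all $f$.

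A scheme of order $1$ is *linear*. This is the standard model of LP relaxations (Yannakakis, 1991; Chan et al., 2016). To see why, map $Z$ into any fixed polyhedron with $N$ inequalities, so that each $P_f$ extends to an affine objective. By LP duality, the $N$ slack functions and the constant $1$ certify the LP optimum. Second-order cone certificates are schemes of order $2$.

**GeoLIP.** The value $\mathrm{GeoLIP}(f)$ is the infimum of $\zeta/2$ over $\zeta\in\mathbb R$ and $\tau_j,\lambda^l_j\ge0$ such that

$$\zeta h^2-2h\,uz^L-\sum_j\tau_j\big(h^2-(z^0_j)^2\big)-2\sum_{l=1}^L\sum_j\lambda^l_j\,z^l_j\big((W^lz^{l-1})_j-z^l_j\big)\tag{2}$$

is a PSD quadratic form in $h\in\mathbb R$ and $z^0,\dots,z^L\in\mathbb R^n$. This is the matrix inequality of Wang et al. (2022, Section 5) for slopes in $[0,1]$. Its certificates fit our model.

**Lemma 2.1.**

(i) A scheme with one block, of order at most $2n^d$, satisfies $\mathrm{val}_{\mathcal Q}(f)\le\mathrm{GeoLIP}(f)$ for all $f$.

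(ii) If $u=\mathbf 1^T$ and $\|W^l\|_{\rm op}\le\kappa$ for all $l$, where $\kappa>0$, then $\mathrm{GeoLIP}(f)\le n\kappa^L$.

All proofs are in Appendix A.

## 3 Lower bound for multi-layer networks

**Problem description.** We draw a sign network uniformly at random and compare the bound certified by a given scheme with GeoLIP's bound. Since $\mathrm{GeoLIP}(f)\ge\mathrm{FGL}(f)$, any gap between the two is also a lower bound on the ratio of the scheme.

**Theorem 3.1.** Let $w\ge1$ be an integer, and let $\mathcal Q$ have size at most $2^{wd}$ and order at most $r$. With probability at least $(1-e^{-3n})^L-2^{-wd}>0$, a random sign network satisfies

$$\mathrm{val}_{\mathcal Q}(f)\ \ge\ \frac1{8rw}\Big(\frac n{2^{14}w}\Big)^{L/2}\,\mathrm{GeoLIP}(f).$$

**The path sum.** Put $s^0=x$ and $s^l=2y^l-\mathbf 1$, so that $Z$ becomes a cube of signs. For a path $\gamma=(\gamma_0,\dots,\gamma_L)\in[n]^d$, let

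$$W_\gamma=\prod_{l=1}^LW^l_{\gamma_l\gamma_{l-1}},\qquad s_\gamma=\prod_{l=0}^Ls^l_{\gamma_l},\qquad T(W,s)=\sum_\gamma W_\gamma s_\gamma .$$

For a sign network, the degree-$d$ part of $P_f$ is $2^{-L}T$. The left side of the identity in (1) therefore correlates strongly with $T$. The right side is a sum of products of a function of $W$ and a function of $s$. The next inequality shows that each such product correlates only weakly with $T$.

**Theorem 3.2.** For every even $p\ge2$ and all real functions $a(W)$ and $b(s)$ of independent uniform signs,

$$\big|\mathbb E[a(W)\,b(s)\,T(W,s)]\big|\le p\,(2p)^{L/2}\,\|a\|_q\|b\|_q .$$

The proof expands a $p$-th moment over pairings of paths. Mixed-norm estimates on the Fourier coefficients of $b$ show that each free index in this expansion contributes a factor $p$, although it ranges over $n$ values. In effect, the scheme sees a network of width $p$. We apply the inequality with $p=2w$.

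*Remark 3.3.* Applying hypercontractivity to $W$ and to $s$ separately gives the constant $p^{L+1/2}$. That is the direct extension of the argument of Fawzi (2021). It yields only $\sqrt n/w$ per layer, and says nothing at any depth once $w\ge\sqrt n$. Theorem 3.2 halves the exponent of $p$ per layer, which is what makes the trade-off tight.

*Remark 3.4.* The same gap holds for $\ell_2$-perturbations. Restrict a scheme on the Euclidean ball to $x\in\{\pm n^{-1/2}\}^n$, and compare it with the product of spectral norms. Both bounds in Appendix A.4 are then divided by $\sqrt n$.

## 4 A matching linear program

Split the input layer and each hidden layer but the last into $m=\lceil n/b\rceil$ fixed groups of at most $b$ coordinates. A *group indicator* is the indicator that the variables of one group take prescribed values. Let $\mathcal Q_b$ be the linear scheme of all products of

- one group indicator from each of the layers $0,\dots,L-1$, and
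- one factor $y^L_i$ or $1-y^L_i$.

Its size is at most $2n(m2^b)^L$.

**Theorem 4.1.** For every network $f$, with arbitrary real weights,

$$\mathrm{val}_{\mathcal Q_b}(f)\le(2K_G\sqrt m)^L\,\mathrm{FGL}(f).$$

The certificate bounds the contribution of each group separately and adds the results. The triangle inequality alone would lose $m$ per layer. We measure contributions in a Hilbert-space relaxation, where different groups can be made orthogonal, and this reduces the loss to $\sqrt m$. Grothendieck's inequality then compares the relaxation with the FGL.

**Corollary 4.2.** Let $w$ be an integer with $2\log_2n\le w\le n$. The best ratio $\rho$ of a linear scheme of size at most $2^{wd}$ satisfies

$$\frac1{8w}\Big(\frac n{2^{14}w}\Big)^{(d-1)/2}\le\ \rho\ \le\Big(\frac{51n}w\Big)^{(d-1)/2}.$$

**Corollary 4.3.** For $\alpha\ge1$, let $N(\alpha)$ be the least size of a linear scheme with $\mathrm{val}_{\mathcal Q}(f)\le\alpha^L\,\mathrm{GeoLIP}(f)$ for all $f$. Then

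$$\frac{\log_2N(\alpha)}d\ \ge\ \frac14\Big(\frac n{2^{14}\alpha^2}\Big)^{\frac{d-1}{d+1}}-1 .$$

If $n$ is sufficiently large, $d\ge\log_2n$ and $8\le\alpha\le\sqrt{n/\log_2n}$, then $\log N(\alpha)=\Theta(dn/\alpha^2)$, with absolute constants.

## 5 Relations to LiPopt

LiPopt-$k$, for $k\ge d$, writes $B-P_f$ as a nonnegative combination of products of at most $k$ of the factors $1\pm x_i$, $y^l_i$ and $1-y^l_i$. It is covered by Theorem 3.1. Because each product involves few variables, a direct argument removes the factor $1/w$ in this case.

**Theorem 5.1.** Let $d\le k\le n$, $b=\lfloor(k-1)/L\rfloor$ and $\eta=\min\{k,\,8\sqrt{k\ln(en/k)}\}$. The ratio $\rho_k$ of LiPopt-$k$ satisfies

$$\Big(\frac{\sqrt n}{8\pi\eta}\Big)^L\le\ \rho_k\ \le\Big(2K_G\sqrt{\lceil n/b\rceil}\Big)^L .$$

The lower bound also holds for the quotient of LiPopt's value by GeoLIP's value.

For fixed $k$ and $d$, the ratio is thus $\Theta(n^{(d-1)/2})$. For fixed $d$, it stays bounded as $n\to\infty$ if and only if $k=\Omega(n)$.

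*Remark 5.2.* The sparse variant of LiPopt uses a subset of these products, so the lower bound applies to it too. The upper bound concerns the full hierarchy.

## 6 Discussion

**Would a higher LiPopt degree close the observed gap?** In the worst case, only a degree linear in the width would. On two-layer networks GeoLIP has ratio at most $K_G$ (Wang et al., 2022), while every fixed degree of LiPopt has ratio $\Theta(\sqrt n)$.

**Can GeoLIP use a cheaper cone?** At size $n^{O(d)}$, a semidefinite scheme recovers GeoLIP by Lemma 2.1. Linear and second-order cone schemes of that size lose $\Omega(\sqrt{n/\log n})$ per layer, apart from one overall logarithmic factor. For $d\ge\log_2n$, a constant loss per layer requires size $2^{\Omega(nd)}$. This is a fixed power of the cost of enumerating all activation patterns.

**Limitations.** The bounds in Corollary 4.2 differ by a factor $w$, besides the constant in the base. We do not know how to remove this factor for general LPs, and it matters when $d$ is constant and $w$ is a power of $n$.

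Our model covers methods that use the weights to select inequalities from a fixed dictionary, with the dictionary counted as the size. It does not cover methods that build arbitrary new inequalities from the weights. Some restriction of this kind is necessary, because $P_f\le\mathrm{FGL}(f)$ is itself a single valid inequality. Finally, we make no claim about trained networks.

## 7 Related work

Raghunathan et al. (2018b) used random one-hidden-layer networks to separate a particular LP for robustness verification from an SDP. Braun et al. (2012) showed that small LPs cannot approximate certain spectrahedra.

The closest lower bound is due to Fawzi (2021), who built on Klartag and Regev (2011). He proved that a polytope containing the density matrices, with at most twice their Gaussian width, has extension complexity $\exp(\Omega(n^{1/3}))$. Song and Parrilo (2021) extended this to small PSD blocks. We follow their plan of correlating a factorization with a random objective. At $d=2$, Corollary 4.3 gives the same exponent $1/3$, and we claim no improvement there. Our contribution is the dependence on depth, with exponent $(d-1)/(d+1)$ and a matching loss per layer.

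Kothari et al. (2017) transfer lower bounds from LP hierarchies to general LPs. Their reduction enlarges the instance polynomially, so it does not give the sharp dependence on width. The recent exponential bounds of Kothari and Lin (2026) and of arXiv:2612.35578 hold for semidefinite formulations as well. Our instances are easy for an SDP, so they require an argument that distinguishes the two cones.

The sum $T$ has the form of $d$-fold Forrelation (Aaronson and Ambainis, 2015), whose query complexity was studied by Bansal and Sinha (2021) and, for random orthogonal matrices, by Sherstov et al. (2021). Query algorithms read few coordinates, whereas a scheme may use arbitrary functions. The layer-by-layer splitting in Theorem 4.1 is inspired by the classical simulation of quantum queries by Bravyi et al. (2021). The lower bound in Theorem 5.1 rounds locally consistent Gaussians, an idea used for Max-Cut by Charikar et al. (2009).

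## 8 Conclusion

For deep networks, the best weight-independent LP of size $2^{wd}$ loses $\Theta(\sqrt{n/w})$ per layer in FGL estimation. GeoLIP's precision therefore cannot be retained by such an LP, or second-order cone program, of subexponential size. The main remaining question is whether the factor $1/w$ can be removed at constant depth.

## A Deferred background and proofs

### A.1 Additional background

**Bonami's inequality** (O'Donnell, 2014, Theorem 9.21). A polynomial $g$ of degree at most $j$ in independent uniform signs satisfies $\|g\|_p\le(p-1)^{j/2}\|g\|_2$ for $p\ge2$.

**Grothendieck's inequality** (see Krivine, 1979). For a real matrix $M$ and vectors $e_i$ in the unit ball of a Hilbert space,

$$\sum_j\Big|\sum_iM_{ji}e_i\Big|\le K_G\max_{s\in\{-1,1\}^n}\sum_j|(Ms)_j| .$$

**Random sign matrices.** The unit sphere of $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points. The norm $\|M\|_{\rm op}$ is at most twice the maximum of $v^TMv'$ over points $v,v'$ of the net. Hoeffding's inequality then gives, for a uniform $k\times k$ sign matrix,

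$$\Pr[\|M\|_{\rm op}>t]\le81^ke^{-t^2/8}.\tag{3}$$

In particular, an $n\times n$ sign matrix has norm at most $8\sqrt n$ with probability at least $1-e^{-3n}$.

### A.2 Proof of Lemma 2.1

(i) In (2), substitute $h=1$, $z^0=x$ and $z^l=\mathrm{diag}(y^l)W^lz^{l-1}$. The terms with $\tau$ and $\lambda$ vanish on $Z$, leaving $\zeta-2P_f$.

Each substituted coordinate is a linear combination of the monomials $1$ and $x_{i_0}y^1_{i_1}\cdots y^l_{i_l}$, $0\le l\le L$. There are $1+n+\dots+n^d\le2n^d$ of these. Collect them in a vector $\phi$. If (2) is PSD, then $\zeta/2-P_f=\mathrm{tr}(A\phi\phi^T)$ for some $A\succeq0$. So $Q=\phi\phi^T$ is the required scheme.

(ii) Take $\tau_j=\kappa^L$, $\lambda^l_j=\kappa^{L-2l}$ and $\zeta=2n\kappa^L$. We have

$$2\langle z^l,W^lz^{l-1}-z^l\rangle\le|W^lz^{l-1}|^2-|z^l|^2\le\kappa^2|z^{l-1}|^2-|z^l|^2 .$$

The weighted sum of the right sides telescopes to $\kappa^L|z^0|^2-\kappa^{-L}|z^L|^2$. Hence (2) is at least

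$$n\kappa^Lh^2-2h\langle\mathbf 1,z^L\rangle+\kappa^{-L}|z^L|^2=\big|\kappa^{L/2}h\mathbf 1-\kappa^{-L/2}z^L\big|^2\ge0.\qquad\square$$

### A.3 Proof of Theorem 3.2

Assume $\|b\|_q=1$, and let $F(\gamma)=\mathbb E[b(s)s_\gamma]$. By Hölder's inequality, it suffices to show

$$\Big\|\sum_\gamma F(\gamma)W_\gamma\Big\|_p\le p(2p)^{L/2}.\tag{4}$$

For $\mathbf p=(p_0,\dots,p_L)\in[2,\infty]^d$, define the mixed norm $[F]_{\mathbf p}$ by taking the $\ell_{p_L}$ norm over $\gamma_L$, then the $\ell_{p_{L-1}}$ norm over $\gamma_{L-1}$, and so on. These norms use counting measure.

**Lemma A.1.** $[F]_{\mathbf p}\le p^{\sum_l1/p_l}$.

*Proof.* Write $|F|=|F|^{1-\theta}|F|^\theta$ and apply Hölder's inequality to one index at a time. This shows that $\log[F]_{\mathbf p}$ is convex in $(1/p_0,\dots,1/p_L)\in[0,\frac12]^d$. The logarithm of the claimed bound is linear in these variables. So we may assume that each $p_l$ is $2$ or $\infty$. Let $I=\{l:p_l=2\}$.

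Now $[F]^2_{\mathbf p}$ is obtained from $F^2$ by nested sums, for $l\in I$, and maxima, for $l\notin I$. For each $l\notin I$ and each prefix $(\gamma_0,\dots,\gamma_{l-1})$, fix a maximizing $\gamma_l$. Let $\Gamma$ be the set of paths that follow all these choices. Then

$$[F]_{\mathbf p}^2=\sum_{\gamma\in\Gamma}F(\gamma)^2=\mathbb E[bg]\le\|g\|_p,\qquad\text{where }g=\sum_{\gamma\in\Gamma}F(\gamma)s_\gamma .$$

A path in $\Gamma$ is determined by its coordinates in $I$. Therefore, for any fixed values of $(s^l)_{l\notin I}$, the terms of $g$ are distinct monomials of degree $|I|$ in the remaining signs. The conditional $L^2$ norm of $g$ is thus $[F]_{\mathbf p}$. Bonami's inequality, applied conditionally, gives $\|g\|_p\le p^{|I|/2}[F]_{\mathbf p}$. Hence $[F]_{\mathbf p}\le p^{|I|/2}$. $\square$

**Lemma A.2.** Let $\Pi_0,\dots,\Pi_L$ be partitions of $[p]$ whose classes all have size at least $2$. Call $(\gamma^1,\dots,\gamma^p)$ *compatible* if, for each $l$, the map $t\mapsto\gamma^t_l$ is constant on every class of $\Pi_l$. Writing $|\Pi_l|$ for the number of classes,

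$$\sum_{\text{compatible}}\ \prod_{t=1}^p|F(\gamma^t)|\le p^{\sum_l|\Pi_l|}.$$

*Proof.* Fix the indices in layers $0,\dots,L-1$. The sum over layer $L$ factorizes over the classes $C\in\Pi_L$, with one free index per class. For each class, Hölder's inequality gives

$$\sum_i\prod_{t\in C}|F(\gamma^t_0,\dots,\gamma^t_{L-1},i)|\le\prod_{t\in C}\Big(\sum_i|F(\gamma^t_0,\dots,\gamma^t_{L-1},i)|^{|C|}\Big)^{1/|C|}.$$

The result is again a product over $t$ of nonnegative functions of the shortened paths. Repeat for the layers $L-1,\dots,0$. This bounds the sum by $\prod_t[F]_{\mathbf p^t}$, where $p^t_l$ is the size of the class of $\Pi_l$ containing $t$. Since $\sum_t1/p^t_l=|\Pi_l|$, Lemma A.1 completes the proof. $\square$

We now prove (4) by expanding the $p$-th power. The expectation $\mathbb E\prod_tW_{\gamma^t}$ is $1$ if every weight entry occurs an even number of times, and $0$ otherwise. In the first case there are perfect matchings $\pi_1,\dots,\pi_L$ of $[p]$ such that paths matched by $\pi_l$ use the same entry of $W^l$. The tuple is then compatible with

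$$\Pi_0=\pi_1,\qquad\Pi_l=\pi_l\vee\pi_{l+1}\quad(0<l<L),\qquad\Pi_L=\pi_L .$$

Here $\pi\vee\pi'$ is the partition into connected components of $\pi\cup\pi'$. As $|\Pi_0|=|\Pi_L|=p/2$, Lemma A.2 gives

$$\mathbb E\Big(\sum_\gamma F(\gamma)W_\gamma\Big)^p\le p^p\sum_{\pi_1,\dots,\pi_L}\ \prod_{l=1}^{L-1}p^{|\pi_l\vee\pi_{l+1}|}.$$

Let $G$ be a standard Gaussian vector in $\mathbb R^p$. For any fixed matching $\pi$, Wick's formula gives

$$\sum_{\pi'}p^{|\pi\vee\pi'|}=\mathbb E|G|^p=p(p+2)\cdots(2p-2)\le(2p)^{p/2}.$$

Sum over $\pi_L,\dots,\pi_2$ in this order. There remain $(p-1)!!\le(2p)^{p/2}$ choices of $\pi_1$. The moment is therefore at most $p^p(2p)^{Lp/2}$, which is (4). $\square$

### A.4 Proof of Theorem 3.1

Let $N\le2^{wd}$ be the size of $\mathcal Q$, and set

$$p=2w,\qquad B=\frac n{8rw}\Big(\frac n{16\sqrt w}\Big)^L .$$

Let $\mathcal G$ be the set of sign networks with $\mathrm{val}_{\mathcal Q}(f)<B$, and let $\varepsilon$ be its probability. We show that $\varepsilon\le2^{-wd}$. Suppose otherwise.

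Choose a certificate for each $W\in\mathcal G$, and put $A_i(W)=0$ outside $\mathcal G$. Then

$$S(W,s):=1_{\mathcal G}(W)\,\big(B-P_f(s)\big)=\sum_i\mathrm{tr}\big(A_i(W)Q_i(s)\big).$$

Since $P_f$ is odd in $s^0$, we have $0\le S\le2B\cdot1_{\mathcal G}$ and $\mathbb E_sS=B\cdot1_{\mathcal G}$. For every $W$, orthogonality of monomials gives $\mathbb E_sT=0$ and $\mathbb E_s[P_fT]=2^{-L}n^d$. Thus

$$|\mathbb E[ST]|=\varepsilon\,2^{-L}n^d.\tag{5}$$

**Normalization.** The range of each $Q_i(s)$ lies in the range of $\mathbb EQ_i$, so we restrict block $i$ to that subspace. For invertible $R$, the substitution $Q_i\mapsto R^TQ_iR$, $A_i\mapsto R^{-1}A_iR^{-T}$ preserves $\mathrm{tr}(A_iQ_i)$. Choose $R$ so that $\mathbb EQ_i$ is the identity and $\mathbb EA_i$ is diagonal.

Write the diagonal entries of $\mathbb EA_i$ as $B\varepsilon\theta_{ij}$. If $\theta_{ij}=0$, then row and column $j$ of $A_i$ vanish identically, and we delete that index. Averaging $S$ over $s$ gives $\sum_i\mathrm{tr}A_i(W)=B\cdot1_{\mathcal G}(W)$. Averaging over $W$ gives $\sum_{i,j}\theta_{ij}(Q_i(s))_{jj}\le2$. Consequently,

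$$\sum_{i,j}\theta_{ij}=1,\qquad0\le(A_i)_{jj}\le B,\qquad0\le(Q_i)_{jj}\le2/\theta_{ij}.$$

**Bounding the correlation.** The inequality $\|g\|_q\le\|g\|_1^{1-1/p}\|g\|_\infty^{1/p}$ yields

$$c_{ij}:=\|(A_i)_{jj}\|_q\,\|(Q_i)_{jj}\|_q\le B\varepsilon\,(2/\varepsilon)^{1/p}\,\theta_{ij}^{1-2/p}.$$

An entry of a PSD matrix is at most the geometric mean of the two corresponding diagonal entries in absolute value. By Cauchy–Schwarz,

$$\sum_{j,j'}\|(A_i)_{jj'}\|_q\,\|(Q_i)_{jj'}\|_q\le\sum_{j,j'}\sqrt{c_{ij}c_{ij'}}\le r\sum_jc_{ij}.$$

There are at most $N$ pairs $(i,j)$, so concavity gives $\sum_{i,j}\theta_{ij}^{1-2/p}\le N^{2/p}$. Apply Theorem 3.2 to each product $(A_i)_{jj'}(Q_i)_{jj'}$ and sum:

$$|\mathbb E[ST]|\le2w(4w)^{L/2}\cdot rB\varepsilon\cdot(2N^2/\varepsilon)^{1/p}.$$

Because $\varepsilon>2^{-wd}$, the last factor is less than $2^{(3wd+1)/(2w)}\le4^d$. Therefore

$$|\mathbb E[ST]|<8rw\,(8\sqrt w)^L\,B\varepsilon=\varepsilon\,2^{-L}n^d,$$

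which contradicts (5).

**Comparison with GeoLIP.** By (3) and Lemma 2.1(ii), $\mathrm{GeoLIP}(f)\le n(8\sqrt n)^L$ with probability at least $(1-e^{-3n})^L$. This probability is at least $2^{-L}>2^{-wd}$. On this event and outside $\mathcal G$,

$$\frac{\mathrm{val}_{\mathcal Q}(f)}{\mathrm{GeoLIP}(f)}\ge\frac B{n(8\sqrt n)^L}=\frac1{8rw}\Big(\frac n{2^{14}w}\Big)^{L/2}.\qquad\square$$

### A.5 Proof of Theorem 4.1

For $v\in\mathbb R^n$, let $\nu_L(v)=\sum_i|u_iv_i|$. For $l<L$, define

$$\nu_l(v)=\sup\Big\{\nu_{l+1}(t):\ t_j=\Big|\sum_iW^{l+1}_{ji}h_i\Big|,\ \ h_i\in\ell_2,\ \ |h_i|\le|v_i|\Big\}.$$

**Lemma A.3.** Each $\nu_l$ is a seminorm that depends only on $(|v_i|)_i$ and is nondecreasing in these numbers. Moreover:

- (a) If $\sum_j(v^j_i)^2\le v_i^2$ for all $i$, then $\sum_j\nu_l(v^j)^2\le\nu_l(v)^2$.
- (b) For $l<L$ and $\xi\in[-1,1]^n$, $\ \nu_{l+1}(W^{l+1}\mathrm{diag}(\xi)v)\le\nu_l(v)$.
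- (c) $\nu_0(\mathbf 1)\le(2K_G)^L\,\mathrm{FGL}(f)$.

*Proof.* The dependence on $(|v_i|)_i$ and the monotonicity are immediate. For the seminorm property, use downward induction and write $h_i=v_ie_i$ with $|e_i|\le1$. For fixed $(e_i)$, each $t_j$ is a seminorm of $v$. Hence so is $\nu_{l+1}(t)$, and so is the supremum.

(a) For $l=L$ this is Minkowski's inequality. For $l<L$, take admissible vectors $(h^j_i)_i$ for each $v^j$, with associated vector $t^j$. The orthogonal sums $h_i=\bigoplus_jh^j_i$ are admissible for $v$, and their associated vector satisfies $t_k^2=\sum_j(t^j_k)^2$. Apply (a) at level $l+1$ and take suprema.

(b) Take $h_i=\xi_iv_ie$ for a fixed unit vector $e$.

(c) Let $t$ be any vector in the definition of $\nu_l(v)$. By the Hahn–Banach theorem, there is $\lambda$ with $\langle\lambda,t\rangle=\nu_{l+1}(t)$ and $\langle\lambda,\cdot\rangle\le\nu_{l+1}$. Since $\nu_{l+1}$ ignores signs, $\sum_j|\lambda_jt'_j|\le\nu_{l+1}(t')$ for every $t'$. Grothendieck's inequality for $\mathrm{diag}(\lambda)W^{l+1}\mathrm{diag}(v)$ now gives

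$$\nu_{l+1}(t)\le\sum_j|\lambda_j|t_j\le K_G\max_{s\in\{-1,1\}^n}\nu_{l+1}\big(W^{l+1}\mathrm{diag}(s)v\big).$$

The same bound therefore holds for $\nu_l(v)$. Iterating, $\nu_0(\mathbf 1)$ is at most $K_G^L$ times the maximum of the polynomial $P_f$ when all $d$ of its arguments are sign vectors. A sign vector is a difference of two 0-1 vectors. By multilinearity, that maximum is at most $2^L\,\mathrm{FGL}(f)$. $\square$

Write $y^0=x$ and

$$P_l(v)=u\,\mathrm{diag}(y^L)W^L\cdots W^{l+1}\mathrm{diag}(y^l)v,$$

so that $P_0(\mathbf 1)=P_f$. Let $\mathcal C_l$ be the cone generated by products of one group indicator from each of the layers $l,\dots,L-1$ and one factor $y^L_i$ or $1-y^L_i$. The indicators of any one group sum to $1$, so $\mathcal C_l$ contains the nonnegative constants. We claim that

$$m^{(L-l)/2}\nu_l(v)-P_l(v)\in\mathcal C_l\qquad\text{for all }v.\tag{6}$$

For $l=L$, apply the identity $|c|-cy=(|c|-c)y+|c|(1-y)$ with $c=u_iv_i$, and sum over $i$.

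For $l<L$, let $v^j$ agree with $v$ on group $j$ and vanish elsewhere. Let $\chi_{j,\xi}$ indicate that $y^l$ equals $\xi$ on group $j$. Extend $\xi$ by zeros, and put $v^{j,\xi}=W^{l+1}\mathrm{diag}(\xi)v^j$. Then $P_l(v)=\sum_{j,\xi}\chi_{j,\xi}P_{l+1}(v^{j,\xi})$. With $\mu=m^{(L-l-1)/2}$, the function in (6) equals

$$\mu\Big(\sqrt m\,\nu_l(v)-\sum_j\nu_l(v^j)\Big)+\mu\sum_{j,\xi}\chi_{j,\xi}\big(\nu_l(v^j)-\nu_{l+1}(v^{j,\xi})\big)+\sum_{j,\xi}\chi_{j,\xi}\big(\mu\,\nu_{l+1}(v^{j,\xi})-P_{l+1}(v^{j,\xi})\big).$$

The first term is a nonnegative constant, by (a) and Cauchy–Schwarz. The second lies in $\mathcal C_l$ by (b), and the third by induction. This proves (6). Taking $l=0$ and $v=\mathbf 1$, and using (c), proves the theorem. $\square$

### A.6 Proofs of Corollaries 4.2 and 4.3

The lower bound in Corollary 4.2 is Theorem 3.1 with $r=1$. For the upper bound, take $b=\lfloor w/2\rfloor\ge w/3$. Then $m2^b\le n2^{w/2}\le2^w$ and $2n\le2^w$, so $\mathcal Q_b$ has size at most $2^{wd}$. Also $m\le4n/w$ and $16K_G^2<51$. Now apply Theorem 4.1.

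For Corollary 4.3, let $X=n/(2^{14}\alpha^2)$ and $w=\max\{1,\lceil\log_2N(\alpha)/d\rceil\}$. Theorem 3.1 gives $8w^{(L+2)/2}\ge X^{L/2}$. Hence $w\ge\frac14X^{L/(L+2)}$, which proves the first claim.

If $d\ge\log_2n$, then $X^{2/(d+1)}\le4$, so $w\ge X/16$. In the stated range of $\alpha$ we have $X\ge2^{-14}\log_2n$, which absorbs the additive $1$ for large $n$. For the matching upper bound, apply Corollary 4.2 with $w=\lceil51n/\alpha^2\rceil$ and use $\mathrm{FGL}\le\mathrm{GeoLIP}$. $\square$

### A.7 Proof of Theorem 5.1

**Upper bound.** Each generator of $\mathcal Q_b$ is a positive multiple of a product of at most $bL+1\le k$ LiPopt factors in distinct variables. Both sides of the certificate from Appendix A.5 are multilinear and agree on $Z$. They are therefore equal as polynomials, so the certificate is valid for LiPopt-$k$.

**Lower bound.** There are at most $(en/k)^{2k}$ submatrices of size $k\times k$ in an $n\times n$ matrix. By (3), the probability that one of them has norm above $8\sqrt{k\ln(en/k)}$ in a random sign matrix is less than $1/2$. Each also has norm at most $k$. Hence some sign matrix $M$ has $\|M\|_{\rm op}\le8\sqrt n$, with all its $k\times k$ submatrices of norm at most $\eta$. Take the sign network with $W^l=M$ for all $l$.

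For each $l\in[L]$, introduce formal Gaussian vectors $(h^{l-1},g^l)$ with covariance

$$\begin{pmatrix}I&M^T/\eta\\M/\eta&I\end{pmatrix},$$

independent for different $l$. Set

$$s^0_i=\mathrm{sgn}(h^0_i),\qquad s^l_i=\mathrm{sgn}(g^l_i)\,\mathrm{sgn}(h^l_i)\quad(0<l<L),\qquad s^L_i=\mathrm{sgn}(g^L_i).$$

The full covariance need not be PSD. However, for any set of at most $k$ of the variables $s^l_i$, the principal submatrices needed to define them are PSD, by the choice of $M$. Each such set therefore has a true distribution, and these distributions agree on intersections.

Their moments define a linear functional $\widetilde{\mathbb E}$ on functions of degree at most $k$ on $Z$. It satisfies $\widetilde{\mathbb E}1=1$ and is nonnegative on every nonnegative function of at most $k$ variables. So LiPopt-$k$ has value at least $\widetilde{\mathbb E}P_f$.

Fix a path $\gamma$, and expand $s^0_{\gamma_0}\prod_{l=1}^L(1+s^l_{\gamma_l})/2$. If a monomial omits some hidden layer, let $l$ be the first one omitted. The monomial then contains $\mathrm{sgn}(h^{l-1}_{\gamma_{l-1}})$ and no other variable from the pair $(h^{l-1},g^l)$, so its expectation is zero.

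For the full monomial, use the identity $\mathbb E[\mathrm{sgn}(g)\,\mathrm{sgn}(h)]=\frac2\pi\arcsin\mathbb E[gh]$ for jointly Gaussian standard variables. It gives

$$\widetilde{\mathbb E}s_\gamma=\Big(\frac2\pi\arcsin\frac1\eta\Big)^LW_\gamma .$$

Multiplying by $2^{-L}W_\gamma$ and summing over paths yields $\widetilde{\mathbb E}P_f\ge n^d(\pi\eta)^{-L}$. By Lemma 2.1, $\mathrm{FGL}(f)\le\mathrm{GeoLIP}(f)\le n(8\sqrt n)^L$. Dividing proves the lower bound. $\square$
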